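# A Sharp Threshold for Classical Sampling from Gaussian Boson Sampling Distributions on Complex-Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Boson Sampling (GBS) distributions on unweighted graphs can be sampled classically, by algorithms that rely on the absence of cancellation in the Hafnian. We allow arbitrary complex edge weights and locate a computational threshold. Let $B$ be the encoded matrix, and let $\|B\|_{\rm abs}$ be the spectral norm of its entrywise modulus. For every fixed $\epsilon>0$, we give a classical sampler for all instances with $\|B\|_{\rm abs}\le 1-\epsilon$. Its cost is polynomial in the number of modes, the displacement and the inverse total variation error. It covers both the full photon-number distribution and the collision-free distribution, and it assumes no loss, sparsity or geometry. The constant $1$ is optimal in the worst case, in two senses. Every GBS instance with polynomially bounded energy reduces to one with $\|B\|_{\rm abs}\le1+\epsilon$ and polynomially bounded energy. Sampling the collision-free distribution with $\|B\|_{\rm abs}\le 1+\epsilon$ is NP-hard, even when all edge weights are $\pm c$.

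## I. Introduction

Gaussian Boson Sampling is one of the main proposals for quantum advantage with light [1–3]. A symmetric matrix $B$ is encoded in a Gaussian state, and each photon pattern appears with probability proportional to the squared modulus of a Hafnian. When $B$ is a multiple of an adjacency matrix, the device favors dense subgraphs [4, 5]. This effect has been tested experimentally on graphs with complex weights [6].

For non-negative weights, classical algorithms have caught up. Oh et al. [7] sampled according to the first power of the Hafnian. Zhang et al. [8] reached the second power with a double-loop Glauber dynamics and proved polynomial mixing on very dense unweighted graphs. Anand et al. [9] then sampled the collision-free distribution on every unweighted graph in polynomial time, and asked whether non-negativity can be relaxed. The efficient algorithms we know for complex matrices use some other resource, such as small treewidth [10] or photon loss [11, 12].

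This paper shows that non-negativity can be dropped entirely below a spectral threshold. Write $|B|$ for the matrix with entries $|B_{ij}|$, and put

$$\|B\|_{\rm abs}:=\big\|\,|B|\,\big\|,$$

where $\|\cdot\|$ is the spectral norm. The condition $\|B\|_{\rm abs}<1$ is called walk-summability in the theory of Gaussian graphical models [13]. We prove three results for every fixed $\epsilon>0$.

- If $\|B\|_{\rm abs}\le1-\epsilon$ and the displacement is polynomially bounded, GBS can be sampled classically to inverse polynomial error in polynomial time, whatever the phases are (Theorem 1).
- Physical GBS with $\|B\|_{\rm abs}\le1+\epsilon$ is as hard as general GBS, when both are allowed polynomially bounded energy (Theorem 2).
- Collision-free sampling on signed graphs with $\|B\|_{\rm abs}\le1+\epsilon$ is NP-hard (Theorem 3).

A device can encode an unweighted graph $G$ at scale $c$ exactly when $c<1/\lambda_{\max}(G)$. Theorem 1 says that at any such scale, up to a fixed margin, no choice of phases on the edges gives a superpolynomial sampling advantage. These instances can contain $\Theta(n)$ photons on an $n$-vertex expander.

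Rescaling a matrix does not make any single Hafnian easier to approximate. An algorithm for small $\|B\|_{\rm abs}$ must therefore use the fact that outcomes with strong cancellation are rare. We keep the two-loop architecture of Ref. [8] and replace both loops. The outer loop is a Glauber dynamics on vertex sets. The inner loop estimates a ratio of two amplitudes together with an uncertainty. We measure its error by a Hermitian form that propagates *linearly* through the nonlinear matching recursion. Summed over all vertex sets, this error contracts at a rate arbitrarily close to $\|B\|_{\rm abs}$.

Several ingredients have earlier sources. The matching recursion and its path identities are due to Heilmann and Lieb [14] and Godsil [15]. They were used for approximate counting in Ref. [16], and with a hyperbolic metric for complex parameters in Ref. [17]. Our inversion step is the Poincaré extension of $z\mapsto1/z$, which also underlies the cavity method for non-Hermitian matrices [18]. The subsampling follows the idea of multilevel Monte Carlo [19], and the doubled graph in our mixing proof appears in Ref. [9]. Sampling from amplitude ratios [20], locality for typical measurement outcomes [21] and annealing without a spectral gap [22] have been used in other settings.

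Section II A defines the distributions. Sections II B and II C describe the two loops and state the sampling theorem, and Section II D gives the hardness results. All proofs are in the Supplementary Information.

## II. Results

### A. Gaussian Boson Sampling on complex-weighted graphs

Let $V=[n]$, let $B$ be a complex symmetric $n\times n$ matrix, and let $\gamma\in\mathbb C^n$. For $S\subseteq V$, the loop Hafnian is

$$f(S)=\sum_{M}\ \prod_{\{i,j\}\in M}B_{ij}\prod_{i\in S\setminus V(M)}\gamma_i, \tag{1}$$

where $M$ runs over all matchings of the complete graph on $S$. Thus $f(\emptyset)=1$, and $f(S)=\operatorname{Haf}(B_S)$ when $\gamma=0$. We write $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. For $i\in S$,

$$f(S)=\gamma_i f(S-i)+\sum_{j\in S-i}B_{ij}f(S-i-j). \tag{2}$$

The *collision-free distribution* is

$$\mu_{B,\gamma}(S)=\frac{|f(S)|^2}{Z},\qquad Z=\sum_{S\subseteq V}|f(S)|^2 .$$

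It is defined for every $B$. When $\gamma=0$ and $B$ is a multiple of an adjacency matrix, it is the distribution studied in Refs. [8, 9]. It does not depend on the diagonal of $B$, so we set the diagonal to zero whenever we work with $\mu$. This does not increase $\|B\|_{\rm abs}$.

Up to normalization, the pure Gaussian states are

$$|\Psi\rangle=\exp\Big(\tfrac12\sum_{i,j}B_{ij}\hat a_i^\dagger \hat a_j^\dagger+\sum_i\gamma_i\hat a_i^\dagger\Big)|0\rangle,\qquad \|B\|<1 .$$

Photon counting gives the *photon-number distribution*

$$p_{B,\gamma}(\mathbf k)\propto\frac{|f(\mathbf k)|^2}{k_1!\cdots k_n!}. \tag{3}$$

Here $f(\mathbf k)$ is the sum (1) on a set with $k_i$ copies of each vertex $i$, where two copies of $i$ are joined with weight $B_{ii}$. Conditioning on all $k_i\le1$ gives $\mu_{B,\gamma}$.

Throughout, $\Lambda=2+\max_i|\gamma_i|$. Costs count arithmetic operations and draws from explicitly given finite distributions.

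### B. Glauber dynamics for vertex sets

One step of the Glauber dynamics for $\mu=\mu_{B,\gamma}$ chooses $i\in V$ uniformly. It moves from $S$ to $S+i$ with probability

$$q(S,i)=\frac{|f(S+i)|^2}{|f(S+i)|^2+|f(S-i)|^2},$$

and to $S-i$ otherwise. With complex weights there is no probability distribution on matchings behind $\mu$, so canonical paths between matchings are not available.

We introduce the vertices one at a time. Each stage then starts from the stationary distribution conditioned on the absence of one vertex, and convergence from this start is controlled by a single covariance.

**Lemma 1.** Suppose $\|B\|_{\rm abs}\le1-\epsilon$. For every $g:2^V\to\mathbb R$ and $i\in V$,

$$\operatorname{Cov}_\mu(g,\mathbf 1_{i\notin S})^2\le\frac{4(1+\max_k|\gamma_k|^2)}{\epsilon^2}\,\mathcal D(g),$$

where

$$\mathcal D(g)=\sum_T\mu(T)\Big[\sum_{k\notin T}\big(g(T+k)-g(T)\big)^2+\sum_{\substack{j,k\notin T\\ j\ne k}}\big(g(T+j+k)-g(T)\big)^2\Big].$$

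The form $\mathcal D$ may involve sets of zero probability. For example, all odd sets have probability zero when $\gamma=0$. We remove this obstacle with a small random perturbation of $\gamma$.

### C. Double-loop Glauber dynamics with phases

It remains to estimate $q(S,i)$. Equation (2) expresses $f(S-i)/f(S)$ as a branching continued fraction. Its denominators can vanish, so we do not simply truncate it. Instead, we estimate a ratio $v/u$ by a pair $(a,b)\in\mathbb C\times(0,\infty)$ and charge the error

$$Q_{a,b}(u,v)=\frac{|v-au|^2}{b}+b|u|^2 .$$

One may think of $a$ as a guess and of $b$ as its uncertainty. The error is defined even when $u=0$. It is subadditive under sums, and it is exactly preserved when the ratio is inverted as in line 5 below.

The full recursion to depth $\ell$ has up to $n^\ell$ nodes. To reduce the cost, we give every neighbor a crude estimate and refine smaller and smaller random subsets of neighbors, chosen according to their uncertainty. Let $L=\lceil2/\epsilon\rceil$.

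**Algorithm 1: $\mathrm{Est}(S,i,\ell)$, an estimate of $f(S-i)/f(S)$ for $i\in S$**

1. If $\ell=0$, return $(0,1)$.
2. For $j\in S-i$, write $B_{ij}=\zeta_jw^0_j$ with $w_j^0=|B_{ij}|$ and $|\zeta_j|=1$. If all $w_j^0$ vanish, skip line 3 and take the sums in line 4 to be empty.
3. For $k=0,\dots,\ell-1$, with $s_k=L^{\ell-1-k}$:
   - For each $j$ with $w_j^k>0$, compute $(a_j^k,b_j^k)=\mathrm{Est}(S-i,j,k)$ with fresh randomness.
   - Set $y_k=\sum_jw_j^kb_j^k$.
   - If $k=\ell-1$, set $w^{\ell}=0$. Otherwise draw $s_k^2$ independent indices with probabilities $w_j^kb_j^k/y_k$, and let $w_j^{k+1}$ be $y_k/b_j^k$ times the fraction of draws equal to $j$. An index that is not drawn gets weight $0$.
4. Set $x=\gamma_i+\sum_k\sum_j\zeta_j(w_j^k-w_j^{k+1})a_j^k$ and $y=L^{-\ell}+\sum_k y_k/s_k$.
5. Return $(a,b)=(\bar x,\,y)/(|x|^2+y^2)$.

We estimate $q(S,i)$ by

$$\hat q(S,i)=\frac1{1+|a|^2+b^2},\qquad (a,b)=\mathrm{Est}(S+i,i,\ell).$$

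**Lemma 2.** Suppose $\|B\|_{\rm abs}\le1-\epsilon$. Algorithm 1 costs $O(n(2L^2)^\ell)$ on every input. If $S\sim\mu$ and $i$ is independent and uniform, then

$$\mathbb E\,|\hat q(S,i)-q(S,i)|\le(1-\epsilon/2)^\ell .$$

The sampler combines the two loops. Its parameters $\tau,K,J,\ell$ are given in Eq. (S9).

**Algorithm 2: Double-loop Glauber dynamics with phases**

1. Add to each $\gamma_i$ an independent uniform element of $\{\tau/K,2\tau/K,\dots,\tau\}$. Set $S=\emptyset$.
2. For $m=1,\dots,n$, repeat the following $J$ times. Choose $i\in[m]$ uniformly and compute $\hat q(S,i)$. Replace $S$ by $S+i$ with this probability, and by $S-i$ otherwise.
3. Output $S$.

Collisions are handled by splitting each mode into many sub-modes, which leaves $\|B\|_{\rm abs}$ unchanged. This gives our main result.

**Theorem 1.** Let $0<\epsilon\le1/2$ and $0<\delta<1$. Given any complex symmetric $B$ with $\|B\|_{\rm abs}\le1-\epsilon$ and any $\gamma\in\mathbb C^n$, a classical algorithm samples from $\mu_{B,\gamma}$, or from $p_{B,\gamma}$, within total variation distance $\delta$ at cost

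$$\Big(\frac{n\Lambda}{\epsilon\delta}\Big)^{O(\epsilon^{-1}\log\epsilon^{-1})}.$$

Output loss and threshold detection are classical post-processing of $p_{B,\gamma}$, so they are covered too. Two families of instances satisfy the hypothesis directly.

- *Graphs with phases.* Take any graph $G$ with edge weights of modulus at most $(1-\epsilon)/\lambda_{\max}(G)$. For $\gamma=0$ the mean photon number is at least $\sum_{i,j}|B_{ij}|^2$. On a cubic graph with weights of modulus $0.3$, it is at least $0.27n$.
- *Shallow interferometers.* Take $d$ layers of beam splitters with arbitrary connectivity, and input squeezing $\tanh r_i\le(1-\epsilon)2^{-d}$. Then $B=U\operatorname{diag}(\tanh r_i)U^{\top}$, and the entrywise modulus of each layer of $U$ has norm at most $\sqrt2$.

### D. Hardness above the threshold

Single-mode squeezing preserves the parity of a photon number, a fact used for hardness in a different setting by Olson et al. [23]. Strong squeezing of every mode also drives $B$ toward the identity. Together these facts move any instance to just above the threshold.

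**Theorem 2.** Let $\epsilon,\delta,\eta\in(0,1)$ and $\|B\|\le1-\eta$. At cost $\operatorname{poly}(n,\Lambda,1/\eta,1/\delta)$ one can compute an instance $(\tilde B,\tilde\gamma)$ on $\tilde n=\operatorname{poly}(n,\Lambda,1/\eta,1/\delta)$ modes with

$$\|\tilde B\|_{\rm abs}\le1+\epsilon,\qquad \|\tilde B\|\le1-\frac{\epsilon\eta^2}{16\tilde n},\qquad\|\tilde\gamma\|_2\le\frac{\|\gamma\|_2}{\eta}.$$

The parities of one sample from $p_{\tilde B,\tilde\gamma}$ give, in linear time, a sample within total variation distance $\delta$ of $p_{B,\gamma}$.

Suppose that for some $\epsilon>0$ all physical instances with $\gamma=0$ and $\|B\|_{\rm abs}\le1+\epsilon$ could be sampled classically in time $\operatorname{poly}(n,1/(1-\|B\|),1/\delta)$. Theorem 2 would remove the restriction on $\|B\|_{\rm abs}$. Under the two permanent conjectures of Aaronson and Arkhipov, the polynomial hierarchy would then collapse [1, 2].

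For the collision-free distribution, no average-case conjecture is needed.

**Theorem 3.** Fix $\epsilon>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm solves the following problem. The input is a graph $G$, a signed adjacency matrix $A$ of $G$, and a rational $c>0$ with $c\lambda_{\max}(G)\le1+\epsilon$. The task is to sample from $\mu_{cA,0}$ within total variation distance $1/4$.

Without signs, this problem is solvable in polynomial time for every fixed $c$ [9]. With signs, its threshold is $c\lambda_{\max}(G)=1$.

## III. Discussion

The worst-case complexity of GBS with complex weights changes at $\|B\|_{\rm abs}=1$. This does not mean that every instance above the threshold is hard. Theorem 1 also does not simulate experiments with dense random interferometers and constant squeezing, which lie far above it. Our polynomial has a large degree, and we make no claim about practical performance. The following questions remain open.

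- What happens in the critical window? The exponent in Theorem 1 diverges as $\epsilon\to0$, and we do not know whether a cost polynomial in $1/\epsilon$ is possible.
- Does Theorem 2 hold with bounded squeezing? Our reduction makes $1-\|\tilde B\|$ inverse polynomial.
- Can individual phase patterns, such as random signs, be simulated beyond the threshold? Our bounds use only $|B|$.

# Supplementary Information

Notes 1 and 2 prove Lemmas 1 and 2. Note 3 combines them to prove Theorem 1 for the collision-free distribution. Note 4 treats collisions and proves Theorem 2, and Note 5 proves Theorem 3. For a function $\phi$ on vertex sets, $\|\phi\|$ denotes its $\ell_2$ norm, so $\|f\|^2=Z$.

## Supplementary Note 1: The Covariance Bound

For $\phi:2^V\to\mathbb C$ and $k\in V$, define

$$D_k\phi(T)=\phi(T+k)-\gamma_k\phi(T)-\sum_{j\in T}B_{kj}\phi(T-j)\qquad(k\notin T),$$

and put $D_k\phi(T)=0$ when $k\in T$. Equation (2) says that $D_kf=0$. We will expand the covariance as a sum over paths in which every term contains some $D_k(gf)$.

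### A. The doubled graph

Let $\hat V=V\cup\bar V$ consist of two copies of $V$. Give it the symmetric edge weights

$$\hat B_{jk}=B_{jk},\qquad \hat B_{\bar j\bar k}=\overline{B_{jk}},\qquad \hat B_{k\bar k}=1,$$

with all other weights zero. We call the edges $k\bar k$ *rungs*. Put $\hat\gamma_k=\gamma_k$, $\hat\gamma_{\bar k}=\overline{\gamma_k}$ and $D_{\bar k}=0$. For $R=X\cup\bar Y$ with $X,Y\subseteq V$, define

$$F_\phi(R)=\sum_{S\supseteq X\cup Y}\phi(S\setminus X)\,\overline{f(S\setminus Y)} .$$

For every $u\in\hat V\setminus R$,

$$F_\phi(R)=\hat\gamma_uF_\phi(R+u)+\sum_{u'\notin R+u}\hat B_{uu'}F_\phi(R+u+u')+F_{D_u\phi}(R+u). \tag{S1}$$

To check this, let $u\in\{k,\bar k\}$ and split the sum according to whether $k\in S$. Terms with $k\notin S$ exist only if neither copy of $k$ is in $R$. They add up to the rung term $F_\phi(R+k+\bar k)$. In the terms with $k\in S$, expand $\phi(S\setminus X)$ by the definition of $D_k$ if $u=k$, and expand $f(S\setminus Y)$ by Eq. (2) if $u=\bar k$.

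We also need the following bound, for every $U\subseteq V$:

$$\sum_{X\cup Y=U}|F_\phi(X\cup\bar Y)|^2\le\|\phi\|^2Z. \tag{S2}$$

By Cauchy–Schwarz, the term indexed by $(X,Y)$ is at most

$$\Big(\sum_{T\subseteq V\setminus U}|\phi(T\cup(U\setminus X))|^2\Big)\Big(\sum_{T\subseteq V\setminus U}|f(T\cup(U\setminus Y))|^2\Big).$$

Summing this over all $X,Y\subseteq U$ gives $\|\phi\|^2Z$.

### B. A path identity

Fix functions $\phi,\psi$ and a vertex $z\in\hat V$. For $u\ne z$ and $u,z\notin R$, let

$$W(R,u)=F_\phi(R)F_\psi(R+u+z)-F_\phi(R+u)F_\psi(R+z).$$

Expand $F_\phi(R)$ and $F_\psi(R+z)$ at $u$ using Eq. (S1). The terms containing $\hat\gamma_u$ cancel. With $R'=R+u$, what remains is

$$\begin{aligned}W(R,u)={}&F_{D_u\phi}(R')F_\psi(R'+z)-F_\phi(R')F_{D_u\psi}(R'+z)\\&+\hat B_{uz}F_\phi(R'+z)F_\psi(R'+z)-\sum_{u'\notin R'+z}\hat B_{uu'}W(R',u').\end{aligned}$$

For a self-avoiding path $\pi$ in $\hat V$, let $\hat B(\pi)$ be the product of its edge weights and let $e$ be its last vertex. We also write $\pi$ for its vertex set. A single vertex counts as a path of weight $1$. Iterating the last equation gives

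$$\begin{aligned}W(\emptyset,u)={}&\sum_{\pi:u\to z}(-1)^{|\pi|}\hat B(\pi)F_\phi(\pi)F_\psi(\pi)\\&-\sum_{\substack{\pi\text{ from }u\\ z\notin\pi}}(-1)^{|\pi|}\hat B(\pi)\Big[F_{D_e\phi}(\pi)F_\psi(\pi+z)-F_\phi(\pi)F_{D_e\psi}(\pi+z)\Big].\end{aligned}\tag{S3}$$

### C. Proof of Lemma 1

Let $\phi=gf$. Apply Eq. (S3) to the ordered pair $(\phi,f)$ with $(u,z)=(i,\bar i)$, and then to $(f,\phi)$ with $(u,z)=(\bar i,i)$. The difference of the two left sides is

$$F_\phi(\emptyset)F_f(\{i,\bar i\})-F_f(\emptyset)F_\phi(\{i,\bar i\})=-Z^2\operatorname{Cov}_\mu(g,\mathbf 1_{i\notin S}).$$

On the right, the two sums over paths between $i$ and $\bar i$ agree by reversal and cancel. Since $D_ef=0$, we obtain

$$\begin{aligned}Z^2|\operatorname{Cov}_\mu(g,\mathbf 1_{i\notin S})|\le{}&\sum_{\substack{\pi\text{ from }i\\\bar i\notin\pi}}\big|\hat B(\pi)F_{D_e\phi}(\pi)F_f(\pi+\bar i)\big|\\&+\sum_{\substack{\pi\text{ from }\bar i\\ i\notin\pi}}\big|\hat B(\pi)F_f(\pi)F_{D_e\phi}(\pi+i)\big|.\end{aligned}\tag{S4}$$

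Define the *shadow* of $\pi$ by erasing the bars and merging the two ends of each rung that $\pi$ uses. The shadow is a walk $\omega$ in $V$ starting at $i$, and $|\hat B(\pi)|$ equals its weight $|B|(\omega)$.

Within either sum, different paths with the same shadow have different vertex sets. Indeed, a path is determined by its first vertex, its shadow and its rungs. It uses the rung at $k$ exactly when it contains both copies of $k$ and its shadow visits $k$ only once.

Both sets that appear in a term of Eq. (S4) project onto the vertex set $U$ of $\omega$. Suppose $\omega$ ends at $k$. Terms with $e=\bar k$ vanish. By Cauchy–Schwarz and Eq. (S2), the paths with shadow $\omega$ therefore contribute at most

$$|B|(\omega)\,\|D_k\phi\|\,Z^{3/2}$$

to each sum.

The total weight of all walks from $i$ to $k$ is the $(i,k)$ entry of $(I-|B|)^{-1}$. This matrix has norm at most $1/\epsilon$, so

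$$\operatorname{Cov}_\mu(g,\mathbf 1_{i\notin S})^2\le\frac4{\epsilon^2Z}\sum_k\|D_k(gf)\|^2 .$$

Finally, for $k\notin T$, Eq. (2) gives

$$D_k(gf)(T)=\gamma_kf(T)\big[g(T+k)-g(T)\big]+\sum_{j\in T}B_{kj}f(T-j)\big[g(T+k)-g(T-j)\big].$$

Apply Cauchy–Schwarz, using $\sum_j|B_{kj}|^2\le1$, and sum over $k$ and $T$. This yields

$$\sum_k\|D_k(gf)\|^2\le(1+\max_k|\gamma_k|^2)\,Z\,\mathcal D(g). \qquad\square$$

## Supplementary Note 2: Error and Cost of the Inner Loop

### A. Properties of the error form

**Lemma S1.** Let $u,v\in\mathbb C$.

(i) If $y>0$ and $(a,b)=(\bar x,y)/(|x|^2+y^2)$, then $Q_{a,b}(u,v)=Q_{x,y}(v,u)$.

(ii) If $(u,v)\ne(0,0)$, then for all $a\in\mathbb C$ and $b>0$,

$$\left|\frac{|u|^2}{|u|^2+|v|^2}-\frac1{1+|a|^2+b^2}\right|\le\frac{Q_{a,b}(u,v)}{|u|^2+|v|^2}.$$

*Proof.* In (i), both sides expand to

$$\frac{|u|^2-2\operatorname{Re}(x\bar uv)+(|x|^2+y^2)|v|^2}{y}.$$

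For (ii), normalize $z=(u,v)^\top$ to a unit vector. Then $Q:=Q_{a,b}(u,v)=z^*Hz$, where

$$H=\frac1b\begin{pmatrix}|a|^2+b^2&-\bar a\\-a&1\end{pmatrix}$$

is positive definite with determinant $1$. The density matrix $\sigma=I-H/\operatorname{tr}H$ has $\sigma_{11}=1/(1+|a|^2+b^2)$. Since $Q\ge\lambda_{\min}(H)=1/\lambda_{\max}(H)\ge1/\operatorname{tr}H$,

$$1-z^*\sigma z=\frac{Q}{\operatorname{tr}H}\le Q^2 .$$

The trace distance between $\sigma$ and $zz^*$ is at most $\sqrt{1-z^*\sigma z}$ [24]. It also bounds the difference of their $(1,1)$ entries. $\square$

### B. Proof of Lemma 2

For $i\in S$, let $E_\ell(S,i)$ be the expectation of $Q_{a,b}(f(S),f(S-i))$ over the output $(a,b)$ of $\mathrm{Est}(S,i,\ell)$. We first show that for $\ell\ge1$ and every $S$,

$$E_\ell(S,i)\le L^{-\ell}|f(S-i)|^2+\sum_{k<\ell}\frac1{s_k}\sum_{j\in S-i}|B_{ij}|\,E_k(S-i,j). \tag{S5}$$

Write $u=f(S-i)$ and $v_j=f(S-i-j)$. By Lemma S1(i), the error of the output is

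$$\frac{|f(S)-xu|^2}{y}+y|u|^2 .$$

If all $w_j^0$ vanish, this equals $L^{-\ell}|u|^2$ and Eq. (S5) holds. Otherwise every $y_k$ is positive. The differences $w^k-w^{k+1}$ sum to $w^0$, so Eq. (2) gives

$$f(S)-xu=\sum_{k<\ell}\xi_k,\qquad \xi_k=\sum_j\zeta_j(w_j^k-w_j^{k+1})(v_j-a_j^ku).$$

By Cauchy–Schwarz, the error is at most

$$L^{-\ell}|u|^2+\sum_{k<\ell}\Big(\frac{s_k|\xi_k|^2}{y_k}+\frac{y_k}{s_k}|u|^2\Big). \tag{S6}$$

Fix $k<\ell-1$ and condition on everything before the draws of round $k$. The sum $\sum_j\zeta_jw_j^{k+1}(v_j-a_j^ku)$ is an average of $s_k^2$ independent copies of $\zeta_jy_k(v_j-a_j^ku)/b_j^k$, with $j$ drawn as in line 3. Its mean is $\sum_j\zeta_jw_j^k(v_j-a_j^ku)$. Bounding the variance by the second moment gives

$$\mathbb E|\xi_k|^2\le\frac{y_k}{s_k^2}\sum_jw_j^k\frac{|v_j-a_j^ku|^2}{b_j^k}. \tag{S7}$$

For $k=\ell-1$ we have $s_k=1$ and $w^\ell=0$, and Eq. (S7) holds by Cauchy–Schwarz. Thus the $k$th summand in Eq. (S6) has conditional expectation at most

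$$\frac1{s_k}\sum_jw_j^k\,Q_{a_j^k,b_j^k}(u,v_j).$$

The calls in round $k$ use randomness independent of $w^k$. The resampling is unbiased, so $\mathbb Ew_j^k=|B_{ij}|$. Taking expectations proves Eq. (S5).

Now sum over vertex sets, and define

$$e_\ell(i)=\frac1Z\sum_{S\ni i}E_\ell(S,i).$$

Since $Q_{0,1}(u,v)=|u|^2+|v|^2$, we have $e_0(i)=1$. The map $S\mapsto S-i$ is injective, so Eq. (S5) gives the entrywise inequality

$$e_\ell\le L^{-\ell}\mathbf 1+\sum_{k<\ell}L^{-(\ell-1-k)}\,|B|\,e_k. \tag{S8}$$

Put $g_\ell=\|e_\ell\|_2/\sqrt n$ and

$$G_\ell=L^{-\ell}+(1-\epsilon)\sum_{k<\ell}L^{-(\ell-1-k)}g_k .$$

Then $G_0=1$ and $g_\ell\le G_\ell$. Moreover,

$$G_{\ell+1}=G_\ell/L+(1-\epsilon)g_\ell\le(1-\epsilon/2)G_\ell .$$

The pair $\{S+i,S-i\}$ has probability $(|f(S+i)|^2+|f(S-i)|^2)/Z$ under $\mu$. This cancels the denominator in Lemma S1(ii), and so

$$\mathbb E|\hat q-q|\le\frac1n\sum_ie_\ell(i)\le g_\ell\le(1-\epsilon/2)^\ell .$$

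For the cost, a call at level $\ell$ makes at most $s_{k-1}^2=L^{2(\ell-k)}$ direct calls at each level $1\le k<\ell$. Its other work is $O(nL^{2\ell})$. Its total cost $C_\ell$ therefore satisfies

$$\frac{C_\ell}{L^{2\ell}}\le O(n)+\sum_{1\le k<\ell}\frac{C_k}{L^{2k}},$$

which gives $C_\ell=O(n(2L^2)^\ell)$. $\square$

## Supplementary Note 3: Convergence of the Sampler

We prove Theorem 1 for $\mu_{B,\gamma}$. Set

$$\begin{gathered}\tau=\frac\delta{8n},\qquad\Gamma=2n\Lambda^2,\qquad\alpha=\frac{\epsilon\delta}{8\Gamma n^2\Lambda},\qquad K=\Big\lceil\frac{6n^2}{\alpha^2}\Big\rceil,\\ \kappa=\Big(\frac\tau{2K}\Big)^2,\qquad J=\Big\lceil\frac4{\kappa^2\alpha^2}\Big\rceil,\qquad \ell=\Big\lceil\frac2\epsilon\ln\frac{4nJ\Gamma}\delta\Big\rceil .\end{gathered}\tag{S9}$$

Since $J$ is polynomial in $n\Lambda/(\epsilon\delta)$, Lemma 2 gives the stated cost.

Let $t$ be the random vector added to $\gamma$, and let $f_t$ be the resulting loop Hafnian. Let $\mu_m$ be the distribution proportional to $|f_t|^2$ on subsets of $[m]$. Passing to a principal submatrix does not increase $\|B\|_{\rm abs}$, so Lemmas 1 and 2 apply to every $\mu_m$.

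### A. The perturbation

We have $f_t(S)=\sum_{R\subseteq S}f(S\setminus R)\prod_{i\in R}t_i$. On the subsets of any $[m]$, it follows that

$$\|f_t-f\|\le\big((1+\tau)^n-1\big)\|f\|\le\frac\delta4\|f\|. \tag{S10}$$

The trace distance between two pure states is the sine of the angle between them. Hence $\|\mu_n-\mu_{B,\gamma}\|_{\rm TV}\le\delta/4$ for every $t$.

Call $T\subseteq[m]$ *bad* if adding one or two elements of $[m]$ can produce a set $T'$ with $|f_t(T')|<\kappa|f_t(T)|$. Let $\beta_m$ be the $\mu_m$-probability of the bad sets.

For $j\notin R$, the value $f_t(R+j)$ is an affine function of $t_j$ with slope $f_t(R)$. Given the other coordinates, at most one value of $t_j$ can therefore give

$$|f_t(R+j)|<\frac{\tau}{2K}\,|f_t(R)| .$$

If $T$ is bad, this event occurs for one of at most $n^2$ pairs $(R,j)$, with $R=T$ or $R=T+k$. So, conditionally on $(t_i)_{i\in T}$, the set $T$ is bad with probability at most $n^2/K$. These coordinates determine $f_t(T)$, and thus

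$$\mathbb E\sum_{T\text{ bad}}|f_t(T)|^2\le\frac{n^2}K\,\mathbb E\|f_t\|^2 .$$

By Eq. (S10), $\|f_t\|^2$ varies with $t$ by a factor of at most $25/9<3$. We conclude that

$$\mathbb E\beta_m\le 3n^2/K\le\alpha^2/2. \tag{S11}$$

### B. One stage with exact updates

Fix $t$, and let $P$ be the exact Glauber kernel for $\mu_m$. Its Dirichlet form is

$$\mathcal E(g)=\frac1m\sum_{R}\sum_{k\notin R}\frac{\mu_m(R)\mu_m(R+k)}{\mu_m(R)+\mu_m(R+k)}\big(g(R+k)-g(R)\big)^2,$$

where $0/0=0$. We call the fraction the conductance of the edge $(R,R+k)$. For $0\le g\le1$, we claim that

$$\mathcal D(g)\le n^2\big(\beta_m+4\kappa^{-2}\mathcal E(g)\big). \tag{S12}$$

Bad sets contribute at most $n^2\beta_m$ to $\mathcal D(g)$. For any other $T$, route each double step through $T+j$, and bound its square by twice the sum of the two squared single steps. Every edge used has conductance at least $\kappa^2\mu_m(T)/2$. A given edge is used once as a single step and at most $m-1$ times inside a double step, so its total coefficient is at most $2m$. This proves Eq. (S12).

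The distribution $\mu_{m-1}$ is $\mu_m$ conditioned on $m\notin S$. By Eq. (2) and the triangle inequality,

$$\frac1{\mu_m(m\notin S)}\le1+\Big(|\gamma_m+t_m|+\sum_j|B_{mj}|\Big)^2\le1+(\Lambda-1+\sqrt n)^2\le\Gamma. \tag{S13}$$

For an event $\mathcal A$, put $g=P^J\mathbf 1_{\mathcal A}$ on the support of $\mu_m$ and $g=0$ elsewhere. Then

$$\mu_{m-1}P^J(\mathcal A)-\mu_m(\mathcal A)=\frac{\operatorname{Cov}_{\mu_m}(g,\mathbf 1_{m\notin S})}{\mu_m(m\notin S)} .$$

The kernel $P$ is an average of orthogonal projections in $L^2(\mu_m)$, so its spectrum lies in $[0,1]$. Hence

$$\mathcal E(g)\le\max_{0\le x\le1}x^{2J}(1-x)\le\frac1{2J}.$$

Combine Lemma 1 with Eqs. (S12) and (S13), using $1+\max_k|\gamma_k+t_k|^2\le\Lambda^2$. This gives

$$\|\mu_{m-1}P^J-\mu_m\|_{\rm TV}\le\frac{2\Gamma n\Lambda}\epsilon\sqrt{\beta_m+\frac2{\kappa^2J}} .$$

By Eq. (S11), the choice of $J$ and Jensen's inequality, the expectation over $t$ is at most $2\Gamma n\Lambda\alpha/\epsilon=\delta/(4n)$.

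### C. Approximate updates

Let $\hat P$ be the kernel that uses $\hat q$. Equation (S13) gives $\mu_{m-1}\le\Gamma\mu_m$ pointwise, and hence $\mu_{m-1}P^s\le\Gamma\mu_m$ for every $s$. Replacing the steps one at a time and applying Lemma 2,

$$\|\mu_{m-1}(P^J-\hat P^J)\|_{\rm TV}\le\sum_{s<J}\|\mu_{m-1}P^s(P-\hat P)\|_{\rm TV}\le J\Gamma(1-\epsilon/2)^\ell\le\frac\delta{4n}.$$

Markov kernels do not increase total variation distance, so the errors of the $n$ stages add. After averaging over $t$ and including the perturbation error, the output is within $3\delta/4$ of $\mu_{B,\gamma}$. $\square$

## Supplementary Note 4: Collisions and the Reduction to the Threshold

### A. Splitting modes

Replace each mode by $r$ sub-modes, and define

$$B'_{(i,u),(j,v)}=B_{ij}/r,\qquad\gamma'_{(i,u)}=\gamma_i/\sqrt r .$$

This preserves $\|B\|$, $\|B\|_{\rm abs}$ and $\|\gamma\|_2$, and it does not increase $\Lambda$. Copying vertices to handle collisions also appears in Ref. [9].

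**Lemma S2.** Suppose $\|B\|\le1-\eta$. In a sample from $p_{B',\gamma'}$, the totals over the sub-modes of each mode have law $p_{B,\gamma}$. The probability that some sub-mode holds two or more photons is at most $n\Lambda^2/(\eta^2\sqrt r)$.

*Proof.* A pattern $\mathbf k'$ with totals $\mathbf k$ has loop Hafnian $r^{-|\mathbf k|/2}f(\mathbf k)$, where $|\mathbf k|=\sum_ik_i$. By Eq. (3), $p_{B',\gamma'}$ is therefore obtained by drawing $\mathbf k\sim p_{B,\gamma}$ and sending each photon to an independent uniform sub-mode. A collision has probability at most

$$\mathbb E\min\{1,|\mathbf k|^2/r\}\le\nu/\sqrt r,\qquad \nu=\mathbb E|\mathbf k|<\infty .$$

The normalized state satisfies $\hat a_i\Psi=(\gamma_i+\sum_jB_{ij}\hat a_j^\dagger)\Psi$. Also $\sum_i\|\hat a_i\Psi\|^2=\nu$ and $\sum_j\|\hat a_j^\dagger\Psi\|^2=\nu+n$. Hence

$$\sqrt\nu\le\|\gamma\|_2+(1-\eta)\sqrt{\nu+n},$$

which gives $\sqrt\nu\le(\|\gamma\|_2+\sqrt n)/\eta\le\Lambda\sqrt n/\eta$. $\square$

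*Proof of Theorem 1 for $p_{B,\gamma}$.* We have $\|B\|\le\|B\|_{\rm abs}\le1-\epsilon$. Take $r=\lceil2n\Lambda^2/(\epsilon^2\delta)\rceil^2$. By Lemma S2, the conditional distribution $\mu_{B',\gamma'}$ is within $\delta/2$ of $p_{B',\gamma'}$. Sample it within $\delta/2$ using Note 3, and output the totals. $\square$

### B. Proof of Theorem 2

Split the modes with $r=\lceil n\Lambda^2/(\eta^2\delta)\rceil^2$, and put $\tilde n=nr$. Except with probability $\delta$, no sub-mode holds two photons. In that case $k_i$ is the number of sub-modes of mode $i$ with an odd count.

Let $t=1-\epsilon\eta/(2\tilde n)$. Apply to every sub-mode the squeezing unitary that sends $\hat a$ to $(\hat a-t\hat a^\dagger)/\sqrt{1-t^2}$ by conjugation. It is generated by $\hat a^2$ and $\hat a^{\dagger2}$, so it commutes with the parity of that sub-mode. The joint law of all parities is unchanged.

In vector notation, the split state is annihilated by $\hat a-B'\hat a^\dagger-\gamma'$. The squeezed state is therefore annihilated by

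$$(I+tB')\hat a-(tI+B')\hat a^\dagger-\sqrt{1-t^2}\,\gamma' .$$

These relations determine all Fock amplitudes from the vacuum amplitude. With $C=(I+tB')^{-1}$, the squeezed state is thus the Gaussian state with

$$\tilde B=C(tI+B'),\qquad\tilde\gamma=\sqrt{1-t^2}\,C\gamma' .$$

The singular values of $C$ lie in $[1/2,1/\eta]$, which gives the bound on $\tilde\gamma$. Next, $I-\tilde B=(1-t)C(I-B')$. Passing to the Frobenius norm,

$$\|\tilde B\|_{\rm abs}\le1+\|I-\tilde B\|_F\le1+\frac{2(1-t)\sqrt{\tilde n}}\eta\le1+\epsilon .$$

Finally,

$$I-\tilde B\tilde B^*=(1-t^2)\,C(I-B'B'^*)C^*\succeq\frac{(1-t)\eta}4\,I,$$

where ${}^*$ denotes the adjoint. Hence $1-\|\tilde B\|\ge(1-t)\eta/8=\epsilon\eta^2/(16\tilde n)$. $\square$

## Supplementary Note 5: NP-Hardness for Signed Graphs

We prove Theorem 3 by reduction from unweighted Max-Cut, which is NP-hard [25]. A large clique just above the threshold will act as a binary variable. Extra vertices, attached to two cliques with opposite signs, will reward disagreement between the two variables.

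### A. The construction

Fix a rational $\lambda\in(1,1+\epsilon)$ and put $s=\sqrt{\lambda-1}$. All constants below depend only on $\epsilon$ and $\lambda$. Let $H$ be a graph with $N$ vertices and $M\ge1$ edges, oriented arbitrarily. Choose an integer $h=O(N)$ with

$$(1+4s^2)^h\ge100(2^N+M). \tag{S14}$$

Let $m$ be the least even integer with $m\ge C(NhM)^2$, for a large constant $C$, and put $c=\lambda/m$.

For each vertex $a$ of $H$, the graph $G$ has an $m$-clique $V_a$ with positive edges. For each edge $ab$ of $H$, it has $h$ *connectors*. Each of these is joined positively to all of $V_a$ and negatively to all of $V_b$. Let $Y$ be the set of all $hM$ connectors.

The connector edges form a bipartite graph with $2m|Y|$ edges. For large $C$,

$$c\lambda_{\max}(G)\le c\big(m+\sqrt{2m|Y|}\big)\le\lambda\big(1+\sqrt{2/C}\big)\le1+\epsilon .$$

### B. A Gaussian representation

Let $x_a,x_a'$ be independent real Gaussians with mean $0$ and variance $c$. Put $X_v=x_a$ for $v\in V_a$. For a connector $w$ of the edge $ab$, put

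$$X_w=(x_a+\mathrm ix_a')-(x_b+\mathrm ix_b').$$

Then $\mathbb EX_uX_v=cA_{uv}$ for all distinct $u,v$. By Wick's formula,

$$\operatorname{Haf}(cA_S)=\mathbb E\prod_{v\in S}X_v .$$

Take an independent copy $\tilde X$, built from variables $y_a,y_a'$, and put $\theta_w=X_w\tilde X_w$. The Hafnian is real, so its squared modulus is $\mathbb E\prod_{v\in S}X_v\tilde X_v$. Summing over the clique vertices gives, for $R\subseteq Y$,

$$\Pr[S\cap Y=R]\ \propto\ \mathbb E\Big[\prod_a(1+x_ay_a)^m\prod_{w\in R}\theta_w\Big]\ \propto\ \mathbb E_*\prod_{w\in R}\theta_w. \tag{S15}$$

Under $\mathbb E_*$ the primed variables keep their law. Because $m$ is even, the pairs $(x_a,y_a)$ are independent with density proportional to $e^{m\Phi}$, where

$$\Phi(x,y)=\ln|1+xy|-\frac{x^2+y^2}{2\lambda}.$$

Let $\varphi(x)=\ln(1+x^2)-x^2/\lambda$. Its maxima are at $\pm s$, and $\varphi''(\pm s)<0$. We have $\Phi(x,y)\le(\varphi(x)+\varphi(y))/2$, with equality exactly when $x=y$. So $\Phi$ is maximal exactly at $\pm(s,s)$.

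Let $d(x,y)$ be the distance to the nearer of these two points. There is $c_1>0$ with

$$\Phi\le\max\Phi-c_1d^2$$

everywhere. This follows from the bound by $\varphi$ near the maxima, from quadratic decay at infinity, and from compactness in between. By smoothness, we also have $\Phi\ge\max\Phi-O(d^2)$ near the maxima. Consequently,

$$\int e^{m(\Phi-\max\Phi)}=\Omega(1/m),\qquad\int e^{m(\Phi-\max\Phi)+c_1md^2/2}=O(1/m).$$

Thus $\sqrt m\,d(x_a,y_a)$ has sub-Gaussian norm $O(1)$ under $\mathbb E_*$.

### C. Reading off a maximum cut

Put $\sigma_a=\operatorname{sign}(x_a+y_a)$ and

$$D=\sum_a\big(d(x_a,y_a)+|x_a'|+|y_a'|\big).$$

By symmetry, $\sigma$ is uniform on $\{\pm1\}^N$ and independent of $D$. The variable $D_0=\sqrt m\,D/N$ has sub-Gaussian norm $O(1)$ by the triangle inequality.

For a connector $w$ of $ab$, both $X_w$ and $\tilde X_w$ lie within $D$ of $s(\sigma_a-\sigma_b)$. Let $\theta_w^0=s^2(\sigma_a-\sigma_b)^2$. Then $|\theta_w-\theta_w^0|\le\Delta:=4sD+D^2$, and so

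$$\begin{aligned}\sum_{R\subseteq Y}\Big|\prod_{w\in R}\theta_w-\prod_{w\in R}\theta_w^0\Big|&\le\prod_w(1+\theta_w^0+\Delta)-\prod_w(1+\theta_w^0)\\&\le\big(e^{|Y|\Delta}-1\big)\prod_w(1+\theta_w^0).\end{aligned}$$

By the choice of $m$, we have $|Y|\Delta\le4sD_0/\sqrt C+D_0^2/C$. For large $C$, this gives $\mathbb E_*e^{|Y|\Delta}\le1.01$.

Since $D$ and $\sigma$ are independent, the weights in Eq. (S15) differ in $\ell_1$ from the weights $\mathbb E_*\prod_{w\in R}\theta_w^0$ by at most $0.01$ times the total of the latter. The law of $S\cap Y$ is therefore within total variation distance $0.01$ of the following experiment:

1. Draw $\sigma$ with probability proportional to $(1+4s^2)^{h\cdot\operatorname{cut}(\sigma)}$.
2. Include each connector of a cut edge independently with probability $4s^2/(1+4s^2)$, and include no other connector.

In this experiment, $\sigma$ fails to be a maximum cut with probability at most $2^N(1+4s^2)^{-h}$. Some cut edge receives no connector with probability at most $M(1+4s^2)^{-h}$. By Eq. (S14), these probabilities sum to at most $0.01$.

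So with probability at least $0.98$ under $\mu_{cA,0}$, the edges of $H$ that have a connector in $S$ are exactly the edges of a maximum cut. A sampler with error $1/4$ produces such an edge set with probability at least $0.73$. To decide whether $H$ has a cut with at least $k$ edges, accept when the returned edge set is bipartite and has at least $k$ edges. This test never accepts wrongly, so a polynomial-time sampler would give $\mathsf{NP}=\mathsf{RP}$. $\square$
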